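# Cocoercive equations at the optimization rates: sharp complexity of algorithms with explicit steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, with the sharp leading constant, how many explicit evaluations are needed to solve $\mathcal Ax+\mathcal Bx=0$ when $\mathcal A$ is $\alpha$-cocoercive and $\rho$-strongly monotone and $\mathcal B$ is $\beta$-cocoercive. Briceño-Arias and Pustelnik observed that several classical schemes are slower on this problem than on its optimization counterpart. Forward-backward splitting, for instance, has rate $\sqrt{1-\alpha\rho}$ instead of $(1-\alpha\rho)/(1+\alpha\rho)$. We ask whether this loss is unavoidable. We show that a method with memory, using the same evaluations per iteration, has rate $1-2\alpha\rho+O((\alpha\rho)^{3/2})$ for arbitrary nonlinear operators. It is asymptotically four times faster than forward-backward splitting, and no deterministic algorithm improves the constant $2$ or removes the term of order $(\alpha\rho)^{3/2}$. We also obtain the sharp constants when no resolvent is available. In particular, if $\beta\ge\alpha$, the resolvent of $\mathcal B$ brings no gain at leading order.

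**Keywords:** Cocoercive equations, forward-backward splitting, linear convergence, oracle complexity, lower bounds.

## 1. Introduction

Primal-dual optimality systems, equilibrium models, and fixed point problems often lead to equations whose operators are not gradients. A basic model, in a real Hilbert space $\mathcal H$, is

$$\text{find } x\in\mathcal H\ \text{ such that }\ \mathcal Ax+\mathcal Bx=0,\tag{1}$$

where $\mathcal A$ is $\alpha$-cocoercive and $\rho$-strongly monotone and $\mathcal B$ is $\beta$-cocoercive. When both operators are gradients, (1) is the minimization of a sum of two smooth convex functions.

Briceño-Arias and Pustelnik [5] compared the explicit algorithm (EA), forward-backward splitting (FBS), and the Peaceman-Rachford and Douglas-Rachford methods in these two settings. Most of their rates deteriorate without the gradient structure. For FBS with an explicit step on $\mathcal A$, the rate is about $1-2\alpha\rho$ in optimization and about $1-\alpha\rho/2$ for (1). The second rate is attained by a scaled rotation of the plane, so a finer analysis of FBS cannot improve it.

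This leaves open whether the loss belongs to the equation or to the scheme. *Can cocoercive equations be solved at the optimization rates of EA and FBS, with the same evaluations per iteration? Can they be solved faster?*

**Contributions –** We construct a forward-backward method with memory whose rate is

$$\omega(\sigma)=(1+2\sigma)\sqrt{\frac{1-\sigma}{1+3\sigma+4\sigma^2}}=1-2\sigma^2+4\sigma^3+O(\sigma^4),\qquad \sigma=\sqrt{\alpha\rho}.\tag{2}$$

This is lower than the rate of FBS for every $\sigma\in\left]0,1\right[$. The guarantee is global, needs no differentiability, and allows any maximally monotone $\mathcal B$. For ill-conditioned problems, most of the gain is available without knowing $\rho$.

Our second result is a fully explicit variant. It has the same rate when $\beta\ge\alpha$ and $\alpha\rho\le1/4$.

Our third result is that these methods are optimal to leading order. In each of four ways of accessing the operators, reducing the error by a factor $\varepsilon\le1/2$ costs

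$$\big(1+o(1)\big)\,\frac{\ln(1/\varepsilon)}{2\kappa\rho}$$

evaluations as $\kappa\rho\to0$, uniformly in $\varepsilon$. Here $\kappa$ is an explicit function of $\alpha$ and $\beta$. Thus, to leading order, the optimization rates of EA and FBS in [5] are the best rates that their oracles allow for cocoercive equations.

**Outline –** Section 2 introduces the problem and reviews earlier work. Section 3 presents the algorithms. Section 4 gives the lower bounds and the complexity result, and Section 5 evaluates the rates. The longer proofs are in the appendices.

## 2. Preliminaries, problem, and state-of-the-art

### 2.1 Monotone operators and fixed points

The inner product of $\mathcal H$ is denoted by $\langle\cdot\mid\cdot\rangle$. An operator $\mathcal A\colon\mathcal H\to\mathcal H$ is $\alpha$-cocoercive, respectively $\rho$-strongly monotone, if for all $x$ and $y$

$$\langle x-y\mid\mathcal Ax-\mathcal Ay\rangle\ge\alpha\|\mathcal Ax-\mathcal Ay\|^2,\quad\text{respectively}\quad\langle x-y\mid\mathcal Ax-\mathcal Ay\rangle\ge\rho\|x-y\|^2.$$

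We use three standard facts [2].

- If $\mathcal A$ is $\alpha$-cocoercive, then $\mathrm{Id}-\tau\mathcal A$ is nonexpansive for $\tau\in[0,2\alpha]$.
- If moreover $\mathcal B$ is $\beta$-cocoercive, then $\mathcal A+\mathcal B$ is $\gamma$-cocoercive, where $\gamma=\alpha\beta/(\alpha+\beta)$.
- If $\mathcal B$ is maximally monotone, and in particular if it is cocoercive, then $J_{\tau\mathcal B}=(\mathrm{Id}+\tau\mathcal B)^{-1}$ and $2J_{\tau\mathcal B}-\mathrm{Id}$ are nonexpansive for every $\tau>0$.

The following bound for Halpern's iteration will be used for initialization.

**Proposition 1** (Lieder [13]). *Let $T\colon\mathcal H\to\mathcal H$ be nonexpansive with a fixed point $\widehat x$, let $s_0\in\mathcal H$, and set $s_{j+1}=\frac1{j+2}s_0+\frac{j+1}{j+2}Ts_j$. Then $\|s_m-Ts_m\|\le2\|s_0-\widehat x\|/(m+1)$ for every $m\in\mathbb N$.*

By induction, this sequence also satisfies $\|s_m-\widehat x\|\le\|s_0-\widehat x\|$.

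### 2.2 Problem and algorithms

**Problem 1.** Let $\alpha,\beta,\rho>0$ with $\alpha\rho<1$. Given an $\alpha$-cocoercive and $\rho$-strongly monotone operator $\mathcal A$ and a $\beta$-cocoercive operator $\mathcal B$, find the unique zero $\widehat x$ of $\mathcal A+\mathcal B$.

A *deterministic algorithm* knows $(\alpha,\beta,\rho)$ and receives an initial point $y_0$. It makes finitely many oracle calls and returns a point. Each call and the output may depend arbitrarily on the earlier answers. A budget $n$ has one of the following meanings.

- **(M1)** $n$ evaluations of the pair $(\mathcal Ax,\mathcal Bx)$. This is the oracle of EA.
- **(M2)** $n$ evaluations of $\mathcal A$, with free access to $\mathcal B$ and its resolvents. This covers FBS with an explicit step on $\mathcal A$.
- **(M3)** $n$ evaluations of $\mathcal B$, with free access to $\mathcal A$ and its resolvents. This covers FBS with an explicit step on $\mathcal B$.
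- **(M4)** $n$ evaluations of $\mathcal A$ and $n$ evaluations of $\mathcal B$, at any points and in any order.

For infinite-dimensional $\mathcal H$, let $N_i(\varepsilon)$ be the least budget with which an algorithm in model (M$i$) guarantees $\|x-\widehat x\|\le\varepsilon\|y_0-\widehat x\|$ for its output $x$, for every instance and every $y_0$.

### 2.3 State-of-the-art on convergence rates

Table 1 recalls the contraction factors from [5, Propositions 3 and 5], each at its best step-size. We write $\nu=\big(1+\sqrt{\beta/(\alpha+\beta)}\big)^2\in\left]1,4\right[$.

| Scheme | Operator | Cocoercive rate | Optimization rate |
|---|---|---|---|
| EA | $\mathrm{Id}-\tau(\mathcal A+\mathcal B)$ | $\sqrt{1-4\gamma\rho/\nu}$ | $\frac{1-\gamma\rho}{1+\gamma\rho}$ |
| FBS1 | $J_{\tau\mathcal B}\circ(\mathrm{Id}-\tau\mathcal A)$ | $\sqrt{1-\alpha\rho}$ | $\frac{1-\alpha\rho}{1+\alpha\rho}$ |
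| FBS2 | $J_{\tau\mathcal A}\circ(\mathrm{Id}-\tau\mathcal B)$ | $\frac1{1+2\beta\rho}$ | $\frac1{1+2\beta\rho}$ |

*Table 1: Known rates of the schemes with an explicit step.*

The factor $\sqrt{1-\alpha\rho}$ also follows from [17], and it is the sharp rate listed for FBS1 in the recent comparison [6]. Faster rates are obtained in [6, 10] by using both resolvents. Anchoring and inertial techniques [4, 8, 11, 13] accelerate the sublinear regime $\rho=0$. The optimal method for contractions of Park and Ryu [16], applied to an operator of Table 1, improves the multiplicative constant but keeps the rate. We know of no earlier global rate below $\sqrt{1-\alpha\rho}$ for nonlinear operators in (M2).

For linear systems, the best rate of polynomial methods is classically expressed through a conformal map of the complement of a set containing the spectrum or the numerical range [3, 9]. This theory has been applied to games and variational inequalities [1, 18]. It predicts the constant $2$ in (2), and we use it for the lower bounds. For nonlinear operators, however, its spectral arguments give only local convergence under differentiability.

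In optimization, memory gives the much faster rate $1-\sqrt{\alpha\rho}$ [19, 20]. Section 4 shows that this is out of reach for Problem 1 in (M2).

## 3. Algorithms with memory for cocoercive equations

Given a parameter $\sigma\in\left]0,1\right[$, set

$$D=1+3\sigma+4\sigma^2,\qquad\eta=\frac1{1+2\sigma},\qquad t=\frac{2\sigma(1+2\sigma)}D.$$

Then $1-t=(1+\sigma)/D$. Since $D\le(1+\sigma)(1+3\sigma)$, the number $\omega=\omega(\sigma)$ in (2) satisfies

$$\omega^2=\frac{1-\sigma}{\eta^2D}=1-\frac{4\sigma^2(1+\sigma)}D\le1-\frac{4\sigma^2}{1+3\sigma}<1-\sigma^2.\tag{3}$$

### 3.1 A forward-backward method

Let $y_0\in\mathcal H$ and $w_0=y_0+\eta\alpha\mathcal Ay_0$. For every $k\in\mathbb N$, perform the explicit step

$$\begin{cases}y_{k+1}=(1-t)y_k+t\,(w_k-\eta\alpha\mathcal Ay_k),\\[2pt] z_{k+1}=y_k-\alpha\mathcal Ay_k+\dfrac{1+\sigma}{2\sigma}(y_{k+1}-y_k)-\dfrac\alpha\sigma(\mathcal Ay_{k+1}-\mathcal Ay_k),\end{cases}\tag{4}$$

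followed by the implicit step

$$\begin{cases}x_{k+1}=J_{\alpha\mathcal B}\,z_{k+1},\\ w_{k+1}=(1+\eta)x_{k+1}-\eta z_{k+1}.\end{cases}\tag{5}$$

Since $y_1=y_0$, computing $x_k$ takes $k$ evaluations of $\mathcal A$ and $k$ of $J_{\alpha\mathcal B}$.

**Proposition 2.** *Let $\mathcal A$ be as in Problem 1, let $\mathcal B$ be maximally monotone, and let $\widehat x$ be the zero of $\mathcal A+\mathcal B$. Let $(x_k)_{k\ge1}$ be generated by (4)–(5), and set*

$$K=\|y_0-\widehat x\|^2+\frac{2\alpha}\sigma\langle y_0-\widehat x\mid\mathcal Ay_0-\mathcal A\widehat x\rangle\le\Big(1+\frac2\sigma\Big)\|y_0-\widehat x\|^2.$$

*Then the following hold for every $k\ge1$.*

1. *If $\sigma^2\le\alpha\rho$, then $\|x_k-\widehat x\|^2\le K\,\omega(\sigma)^{2k}$.*
2. *If $\sigma^2\ge\alpha\rho$, then*
$$\|x_k-\widehat x\|^2\le K\left(1-\frac{4\alpha\rho}{(1+2\sigma)(1+3\sigma)}\right)^k.$$

The proof is in Appendix A. By (3), the choice $\sigma=\sqrt{\alpha\rho}$ always improves the rate of FBS1. Part 2 shows that this tuning is not delicate. For example, the fixed value $\sigma=0.05$ gives a rate at most $\sqrt{1-3\alpha\rho}$ whenever $\alpha\rho\le0.0025$. Applying the proposition to $(\mathcal A+\mathcal B,0,\gamma)$ in place of $(\mathcal A,\mathcal B,\alpha)$ gives the rate $\omega(\sqrt{\gamma\rho})$ in (M1).

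Step (5) is a relaxed resolvent, as in [6, 7]. The first line of (4) makes one damped step toward $J_{\eta\alpha\mathcal A}w_k$, and the second extrapolates. The proof combines strong monotonicity between $y_k$ and $\widehat x$ with cocoercivity between $y_k$ and $y_{k+1}$. The use of consecutive iterates, and corrections of the form $\mathcal Ay_{k+1}-\mathcal Ay_k$, are familiar from [4, 8, 11]. Designing a method around a geometrically weighted sum of such inequalities follows [12, 20]. As in [19], the resolvent acts on an auxiliary sequence.

**Remark 1.** Identify $\mathbb R^2$ with $\mathbb C$, let $\mathcal B=0$, and let $\mathcal A$ be multiplication by $\zeta=\sqrt{\rho/\alpha}\,e^{i\varphi}$, where $\cos\varphi=\sqrt{\alpha\rho}$. Then $|1-\tau\zeta|\ge\sin\varphi=\sqrt{1-\alpha\rho}$ for every real $\tau$. Hence no sequence of step-sizes improves FBS1.

On this example, both cocoercivity and strong monotonicity hold with equality. For $\sigma=\sqrt{\alpha\rho}$, identity (9) below gives $\|x_k\|=\omega^k\|w_0\|$. Thus $\omega$ is the exact worst-case rate of (4)–(5).

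### 3.2 A fully explicit method

Set $\theta=2\sigma/(1+4\sigma)$ and $p_0=\mathcal By_0$. Keep (4) and replace (5) by

$$\begin{cases}x_{k+1}=z_{k+1}-\alpha p_k,\\ w_{k+1}=z_{k+1}-(1+\eta)\alpha\,\mathcal Bx_{k+1},\\ p_{k+1}=(1-\theta)p_k+\theta\,\mathcal Bx_{k+1}.\end{cases}\tag{6}$$

The running average $p_k$ learns $\mathcal B\widehat x$, like the shifts used for variance reduction in [14]. Computing $x_k$ takes $k$ evaluations of each operator.

**Proposition 3.** *In Problem 1, suppose that $\beta\ge\alpha$ and $\sigma=\sqrt{\alpha\rho}\le1/2$. Then the sequence generated by (4) and (6) satisfies, for every $k\ge1$,*

$$\|x_k-\widehat x\|^2\le(1+\sigma)\Big(\|y_0-\widehat x\|^2+\frac{4\alpha}\sigma\langle y_0-\widehat x\mid\mathcal Ay_0+\mathcal By_0\rangle\Big)\,\omega(\sigma)^{2k}.$$

The proof is in Appendix B. If $\beta<\alpha$, then $\mathcal A$ is also $\beta$-cocoercive, and the result applies with $\alpha$ replaced by $\beta$.

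## 4. Optimality

### 4.1 Lower bounds

For $\sigma\in\left]0,1\right[$, define

$$\ell(\sigma)=\sin\frac{\pi\varphi}{2(\pi-\varphi)},\qquad\text{where }\varphi=\arccos\sigma.$$

With $\psi=\arcsin\sigma$, we have

$$\ell(\sigma)=\cos\frac{2\pi\psi}{\pi+2\psi}=1-2\sigma^2+\frac8\pi\sigma^3+O(\sigma^4).\tag{7}$$

**Proposition 4.** *Let $\mathcal H$ be infinite-dimensional. For every deterministic algorithm with budget $n$ started at $y_0=0$, there is an affine instance of Problem 1 with $\widehat x\neq0$ on which the output satisfies $\|x-\widehat x\|\ge r^n\|\widehat x\|$. Here one may take:*

1. *$r=(1-\gamma\rho)/(1+\gamma\rho)$ in (M1);*
2. *$r=(1-\alpha\rho)/(1+\alpha\rho)$ or $r=\ell(\sqrt{\alpha\rho})$ in (M2);*
3. *$r=1/(1+2\beta\rho)$ in (M3);*
4. *any of the values in parts 2 and 3 in (M4).*

The proof, in Appendix C, uses known tools. The three rational values are exactly the optimization rates of Table 1. They come from the shift operator, as do the lower bounds for contractions in [16]; see also the disc bound in [1]. The value $\ell$ is the asymptotic convergence factor [9] of a circular segment, and similar sets are treated in [3, 18]. The passage to arbitrary deterministic algorithms is a resisting oracle argument [15, 16].

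### 4.2 Comparison of algorithms

We can now answer the questions of the introduction. Set

$$\kappa_1=\frac{\alpha\beta}{\alpha+\beta},\qquad\kappa_2=\alpha,\qquad\kappa_3=\beta,\qquad\kappa_4=\min\{\alpha,\beta\}.$$

**Proposition 5.** *Let $\mathcal H$ be infinite-dimensional. The following hold.*

1. *Let $i\in\{1,2,3,4\}$ and suppose that $\sigma=\sqrt{\kappa_i\rho}\le1/2$. Then, for every $\varepsilon\in\left]0,1\right[$,*
$$\frac{1-\sigma^2}{2\sigma^2}\ln\frac1\varepsilon\ \le\ N_i(\varepsilon)\ \le\ \frac{1+3\sigma}{2\sigma^2}\ln\frac1\varepsilon+\frac6{\sigma^{3/2}}.\tag{8}$$
2. *Let $\sigma=\sqrt{\alpha\rho}$, and let $r^*$ be the infimum of the numbers $r$ such that a relative error $O(r^n)$ can be guaranteed with budget $n$ in (M2). Then $\ell(\sigma)\le r^*\le\omega(\sigma)$. In particular, as $\sigma\to0$,*
$$\frac8\pi\sigma^3+O(\sigma^4)\ \le\ r^*-\frac{1-\alpha\rho}{1+\alpha\rho}\ \le\ 4\sigma^3+O(\sigma^4).$$

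*Proof.* 1: In each model, Proposition 4 provides a value $r\ge(1-\sigma^2)/(1+\sigma^2)$. The lower bound follows from $\ln(1/r)\le2\sigma^2/(1-\sigma^2)$.

For $i=3$, the upper bound follows from the rate of FBS2 and from $\ln(1+2\sigma^2)\ge2\sigma^2/(1+2\sigma^2)$.

In the other models, let $\Delta$ be the initial distance to $\widehat x$. We run $m=\lfloor2\sigma^{-3/2}\rfloor$ steps of Halpern's iteration and start the new method from the resulting point $s$. By Proposition 1,

$$\|s-\widehat x\|\le\Delta\qquad\text{and}\qquad\|s-Ts\|\le\sigma^{3/2}\Delta.$$

For $i=2$, take $T=J_{\alpha\mathcal B}\circ(\mathrm{Id}-\alpha\mathcal A)$, and write $e=s-\widehat x$ and $u=\alpha(\mathcal As-\mathcal A\widehat x)$. Cocoercivity gives $\|Ts-\widehat x\|^2\le\|e-u\|^2\le\|e\|^2-\langle e\mid u\rangle$. Therefore

$$\langle e\mid u\rangle\le\|e\|^2-\|Ts-\widehat x\|^2\le2\|e\|\,\|s-Ts\|\le2\sigma^{3/2}\Delta^2,$$

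and Proposition 2 applies with $K\le(1+4\sqrt\sigma)\Delta^2$. For $i=1$, use the same argument with $(\mathcal A+\mathcal B,0,\gamma)$ in place of $(\mathcal A,\mathcal B,\alpha)$.

For $i=4$, take $T=\mathrm{Id}-\kappa_4(\mathcal A+\mathcal B)$, which is nonexpansive because $\kappa_4\le2\gamma$. Then $\kappa_4\langle s-\widehat x\mid\mathcal As+\mathcal Bs\rangle\le\sigma^{3/2}\Delta^2$, and we apply Proposition 3 with $\kappa_4$ in place of $\alpha$.

In all three cases, (3) yields

$$\|x_k-\widehat x\|^2\le(1+\sigma)(1+4\sqrt\sigma)\,\omega^{2k}\Delta^2\le\exp\Big(5\sqrt\sigma-\frac{4\sigma^2k}{1+3\sigma}\Big)\Delta^2.$$

It suffices to take $k=\big\lceil(1+3\sigma)(2\ln(1/\varepsilon)+5\sqrt\sigma)/(4\sigma^2)\big\rceil$. Since $\sigma\le1/2$, the total budget $m+k$ exceeds the first term of the upper bound in (8) by at most $(2+25/8)\sigma^{-3/2}+1\le6\sigma^{-3/2}$.

2: Combine Propositions 2 and 4 with (2), (7), and $(1-\sigma^2)/(1+\sigma^2)=1-2\sigma^2+O(\sigma^4)$. ∎

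Table 2 compares (8) with the costs guaranteed by the cocoercive rates of Table 1.

| Model | $N_i(\varepsilon)/\ln(1/\varepsilon)$ | Attained by | Gain over [5] |
|---|---|---|---|
| (M1) | $\frac{\alpha+\beta}{2\alpha\beta\rho}$ | (4)–(5) on $\mathcal A+\mathcal B$ | $\nu$ |
| (M2) | $\frac1{2\alpha\rho}$ | (4)–(5) | $4$ |
| (M3) | $\frac1{2\beta\rho}$ | FBS2 | $1$ |
| (M4) | $\frac1{2\rho\min\{\alpha,\beta\}}$ | (4) and (6) | $\nu\,\frac{\alpha+\beta}{\max\{\alpha,\beta\}}$ |

*Table 2: Leading-order complexities as $\kappa_i\rho\to0$, for $\varepsilon\le1/2$. The new methods are initialized as in the proof above.*

Evaluating the two operators at different points can therefore beat even the optimization rate of EA. For $\alpha=\beta$, the gain over the cocoercive guarantee of EA is $3+2\sqrt2$. Comparing (M4) with (M2) and (M3) also shows that a single resolvent helps at leading order only if it belongs to the operator with the strictly smaller cocoercivity constant.

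**Remark 2.** Let $T$ be nonexpansive with $\mathrm{Id}-T$ being $\rho$-strongly monotone, and take $\mathcal A=\mathrm{Id}-T$, $\mathcal B=0$, and $\alpha=1/2$. By (8), the fixed point can be found with $(1+o(1))\rho^{-1}\ln(1/\varepsilon)$ evaluations of $T$ as $\rho\to0$. This is the cost of the Banach-Picard iteration for a $(1-\rho)$-contraction, although $T$ may be an isometry.

**Remark 3.** We do not determine $r^*$ exactly: the coefficient of $\sigma^3$ is only located between $8/\pi$ and $4$. The lower bounds do not cover randomized algorithms.

## 5. Numerical values of the rates

Table 3 lists $\ln10/\ln(1/r)$, the asymptotic number of iterations per decimal digit, for the rates $r$ relevant to (M2). The entries are rounded values of the formulas above, not experimental measurements.

| $\alpha\rho$ | FBS1, cocoercive | Method (4)–(5) | Lower bound $\ell$ | FBS1, optimization |
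|---|---|---|---|---|
| $1/4$ | 16.0 | 8.2 | 6.6 | 4.5 |
| $10^{-2}$ | 458 | 138 | 129 | 115 |
| $10^{-4}$ | 46049 | 11743 | 11659 | 11513 |

*Table 3: Iterations per digit.*

At $\alpha\rho=10^{-2}$, the new method is already more than three times faster than FBS1 and within about 7% of the lower bound.

## A. Proof of Proposition 2

Define the quadratic forms

$$C(e,u)=\langle e\mid u\rangle-\|u\|^2,\qquad S(e,u)=\langle e\mid u\rangle-\sigma^2\|e\|^2.$$

They measure the slack in cocoercivity and in strong monotonicity. The proof rests on one identity.

**Lemma 1.** *Let $e,u,d,h\in\mathcal H$, and set $w=e+\eta u+t^{-1}d$ and $z=e-u+\frac{1+\sigma}{2\sigma}d-\frac1\sigma h$. Then*

$$\sigma\|z\|^2+(C+S)(e+d,u+h)+\frac{1-\sigma}\sigma C(d,h)=\omega^2\big(\sigma\|w\|^2+C(e,u)+\eta^2S(e,u)\big).\tag{9}$$

*Proof.* Set

$$Q=\sigma\|e\|^2+2\langle e\mid u\rangle-\|u\|^2+\langle(1+2\sigma)e+u\mid d\rangle+\frac D{4\sigma}\|d\|^2.$$

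We show that both sides of (9) equal $(1-\sigma)Q$. Expanding gives

$$\begin{aligned}\sigma\|z\|^2={}&\sigma\|e-u\|^2+(1+\sigma)\langle e-u\mid d\rangle+\frac{(1+\sigma)^2}{4\sigma}\|d\|^2\\&-2\langle e-u\mid h\rangle-\frac{1+\sigma}\sigma\langle d\mid h\rangle+\frac1\sigma\|h\|^2,\\ (C+S)(e+d,u+h)={}&2\langle e+d\mid u\rangle-\|u\|^2-\sigma^2\|e+d\|^2\\&+2\langle e-u\mid h\rangle+2\langle d\mid h\rangle-\|h\|^2.\end{aligned}$$

The terms containing $h$ add up to $-\frac{1-\sigma}\sigma C(d,h)$. The other terms add up to $(1-\sigma)Q$, because

$$1+\sigma-2\sigma^2=(1-\sigma)(1+2\sigma)\qquad\text{and}\qquad(1+\sigma)^2-4\sigma^3=(1-\sigma)D.$$

For the right-hand side, write $w=\eta\big((1+2\sigma)e+u+\frac D{2\sigma}d\big)$. Using

$$(1+2\sigma)^2-\sigma=D\qquad\text{and}\qquad2\sigma(1+2\sigma)+(1+2\sigma)^2+1=2D,$$

we obtain

$$\sigma\|w\|^2+C(e,u)+\eta^2S(e,u)=\eta^2D\,Q.\tag{10}$$

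Since $\omega^2\eta^2D=1-\sigma$, the identity follows. ∎

We now prove the proposition. Set

$$e_k=y_k-\widehat x,\qquad u_k=\alpha(\mathcal Ay_k-\mathcal A\widehat x),\qquad\widehat w=\widehat x+\eta\alpha\mathcal A\widehat x,\qquad\widehat z=\widehat x-\alpha\mathcal A\widehat x,$$

and let $\delta=\max\{0,\sigma^2-\alpha\rho\}$. The assumptions on $\mathcal A$ give

$$C_k:=C(e_k,u_k)\ge0,\qquad S_k:=S(e_k,u_k)+\delta\|e_k\|^2\ge0,\qquad C(e_{k+1}-e_k,u_{k+1}-u_k)\ge0.$$

Define

$$E_k=\sigma\|w_k-\widehat w\|^2+C_k+\eta^2S_k\quad(k\ge0),\qquad\widetilde E_k=\sigma\|z_k-\widehat z\|^2+C_k+S_k\quad(k\ge1).$$

Apply Lemma 1 with $(e,u,d,h)=(e_k,u_k,e_{k+1}-e_k,u_{k+1}-u_k)$. By (4), we have $w=w_k-\widehat w$ and $z=z_{k+1}-\widehat z$. Hence

$$\widetilde E_{k+1}\le\omega^2E_k+\delta\big(\|e_{k+1}\|^2-\omega^2\eta^2\|e_k\|^2\big).\tag{11}$$

Next, use (10) with $d=0$, together with $\delta\le\sigma^2$ and $\eta^2(D+\sigma)=1$, to get

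$$E_0=\eta^2D\big(\sigma\|e_0\|^2+2\langle e_0\mid u_0\rangle-\|u_0\|^2\big)+\eta^2\delta\|e_0\|^2\le\sigma\|e_0\|^2+2\langle e_0\mid u_0\rangle=\sigma K.\tag{12}$$

The stated bound on $K$ follows from $\|u_0\|\le\|e_0\|$. Note that (11) and (12) do not use (5).

The operator

$$(1+\eta)J_{\alpha\mathcal B}-\eta\,\mathrm{Id}=\tfrac{1-\eta}2\,\mathrm{Id}+\tfrac{1+\eta}2\,(2J_{\alpha\mathcal B}-\mathrm{Id})$$

is nonexpansive. It maps $\widehat z$ to $\widehat w$ because $J_{\alpha\mathcal B}\widehat z=\widehat x$. Thus (5) yields, for every $k\ge1$,

$$E_k\le\widetilde E_k\qquad\text{and}\qquad\sigma\|x_k-\widehat x\|^2\le\widetilde E_k.\tag{13}$$

**Part 1.** Here $\delta=0$, and (11)–(13) give $\sigma\|x_k-\widehat x\|^2\le\omega^{2k}E_0\le\sigma K\omega^{2k}$.

**Part 2.** Here $\delta=\sigma^2-\alpha\rho$. Set $X_k=E_k/\sigma$ and $Y_k=\|e_k\|^2$. The first line of (4) can be written as

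$$e_{k+1}=t(w_k-\widehat w)+(1-t)\Big(e_k-\frac{2\sigma}{1+\sigma}u_k\Big).$$

By cocoercivity, the last bracket has norm at most $\|e_k\|$. Convexity of $\|\cdot\|^2$ then gives

$$Y_{k+1}\le tX_k+(1-t)Y_k.\tag{14}$$

Put $a=4\alpha\rho(1+\sigma)/D$ and $b=2\delta/D$. We have $1-t-\omega^2\eta^2=2\sigma/D$ and $\omega^2+\delta t/\sigma=1-a-b\ge0$. Inserting (14) in (11) therefore gives

$$X_{k+1}\le\widetilde E_{k+1}/\sigma\le(1-a-b)X_k+bY_k.\tag{15}$$

Observe that $a+b\le4\sigma^2(1+\sigma)/D\le2\sigma t$. Hence $\lambda=a/(1+2\sigma)$ satisfies $0<\lambda<t$ and $b+2\sigma\lambda\le2\sigma t$. With $\mu=t/(t-\lambda)>1$, it follows that

$$t+(1-t)\mu=(1-\lambda)\mu$$

and

$$1-a-b+b\mu=1-a+\frac{b\lambda}{t-\lambda}\le1-a+2\sigma\lambda=1-\lambda.$$

Since $X_0\le K$ and $Y_0\le K$, induction in (14)–(15) gives

$$X_k\le K(1-\lambda)^k,\qquad Y_k\le\mu K(1-\lambda)^k,\qquad\widetilde E_{k+1}\le\sigma K(1-\lambda)^{k+1}.$$

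The result follows from (13) and $\lambda\ge4\alpha\rho/\big((1+2\sigma)(1+3\sigma)\big)$. ∎

## B. Proof of Proposition 3

We keep the notation of Appendix A. Inequalities (11) and (12) hold with $\delta=0$. Set $q_k=\alpha(p_k-\mathcal B\widehat x)$ and $v=\alpha(\mathcal Bx_{k+1}-\mathcal B\widehat x)$. Since $\mathcal B\widehat x=-\mathcal A\widehat x$, step (6) reads

$$z_{k+1}-\widehat z=x_{k+1}-\widehat x+q_k,\qquad w_{k+1}-\widehat w=z_{k+1}-\widehat z-(1+\eta)v,\qquad q_{k+1}=(1-\theta)q_k+\theta v.$$

As $\beta\ge\alpha$, we have $\langle x_{k+1}-\widehat x\mid v\rangle\ge\|v\|^2$. Therefore

$$\|w_{k+1}-\widehat w\|^2\le\|z_{k+1}-\widehat z\|^2-(1+\eta)\big((1-\eta)\|v\|^2+2\langle q_k\mid v\rangle\big).$$

Since $1-\eta=\theta/(1-\theta)$, we also have

$$(1-\eta)\|v\|^2+2\langle q_k\mid v\rangle=\frac{\|q_{k+1}\|^2-(1-\theta)^2\|q_k\|^2}{\theta(1-\theta)}.$$

Set

$$c=\frac{\sigma(1+\eta)}{\theta(1-\theta)}=\frac{1+\sigma}{(1-\theta)^2},\qquad F_k=E_k+c\|q_k\|^2,\qquad G_{k+1}=\widetilde E_{k+1}+(1+\sigma)\|q_k\|^2.$$

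The two preceding relations show that $F_{k+1}\le G_{k+1}$.

For $\sigma\le1/2$ we have $(1-\sigma)(1+4\sigma)^2-D=4\sigma(1+\sigma-4\sigma^2)\ge0$. This means that $(1-\theta)^2\le\omega^2$, that is, $1+\sigma\le c\,\omega^2$. Together with (11), it gives $G_{k+1}\le\omega^2F_k$. Hence $G_k\le\omega^{2k}F_0$ for every $k\ge1$.

Moreover, $c\le27/8<4$ and $\|q_0\|^2\le\langle e_0\mid q_0\rangle$. By (12),

$$F_0\le\sigma\|e_0\|^2+4\langle e_0\mid u_0+q_0\rangle,\qquad\text{where }u_0+q_0=\alpha(\mathcal Ay_0+\mathcal By_0).$$

The proof is completed by

$$\|x_k-\widehat x\|^2\le(1+\sigma)\|z_k-\widehat z\|^2+(1+\sigma^{-1})\|q_{k-1}\|^2\le\frac{1+\sigma}\sigma\,G_k.\qquad∎$$

## C. Proof of Proposition 4

**Toeplitz operators.** Let $\Psi(w)=\sum_{j\ge-1}c_jw^{-j}$ have real coefficients, be holomorphic for $|w|>1$, and be continuous for $|w|\ge1$. Let $M_\Psi$ be the operator on the real space $\ell^2(\mathbb N)$ with entries $(M_\Psi)_{ij}=c_{j-i}$ for $j\ge i-1$, and $0$ otherwise. If $\xi$ is supported in $\{0,\dots,k\}$, then $M_\Psi\xi$ is supported in $\{0,\dots,k+1\}$.

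Identify $\xi$ with the function $\sum_j\xi_jw^j$ on the unit circle. Then $M_\Psi$ is multiplication by $\Psi$ followed by deletion of the negative powers. With respect to normalized arc length,

$$\langle\xi\mid M_\Psi\xi\rangle=\int\operatorname{Re}\Psi\,|\xi|^2,\qquad\|M_\Psi\xi\|^2\le\int|\Psi|^2|\xi|^2.$$

Thus $M_\Psi$ is $\beta$-cocoercive if $\operatorname{Re}\Psi\ge\beta|\Psi|^2$ on the circle. It is $\alpha$-cocoercive and $\rho$-strongly monotone if $\Psi$ maps the circle into

$$\Lambda=\big\{z\in\mathbb C\ \big|\ \operatorname{Re}z\ge\max\{\rho,\alpha|z|^2\}\big\}.$$

Suppose that $c_{-1}\ne0$ and $\Psi(1/r)=0$ for some $r\in\left]0,1\right[$. The entry of $M_\Psi(r^j)_{j\in\mathbb N}$ with index $i\ge1$ is $r^i\Psi(1/r)=0$, and the entry with index $0$ is $-c_{-1}/r$. Hence

$$M_\Psi\widehat\xi=(1,0,0,\dots),\qquad\text{where }\widehat\xi=-\frac r{c_{-1}}(r^j)_{j\in\mathbb N}.\tag{16}$$

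**Choice of the symbols.** Set

$$\Psi_1(w)=\rho+\frac{\alpha^{-1}-\rho}2(1-w),\qquad\Psi_2(w)=\frac{1-w}{2\beta}.$$

The function $\Psi_1$ maps the unit circle onto the circle with diameter $[\rho,\alpha^{-1}]$, which lies in $\Lambda$. On the unit circle, $\operatorname{Re}\Psi_2=\beta|\Psi_2|^2$.

A third symbol comes from a conformal map. Let $\varphi=\arccos\sqrt{\alpha\rho}$. The set $\Lambda$ is a circular segment with corners $\zeta=\sqrt{\rho/\alpha}\,e^{i\varphi}$ and $\bar\zeta$. The Möbius map $g(z)=(z-\zeta)/(z-\bar\zeta)$ satisfies

$$g(\infty)=1,\qquad g(\rho)=-1,\qquad g(0)=e^{2i\varphi}.$$

It sends the chord of $\Lambda$ to the ray of argument $\pi$. It sends the arc of $\Lambda$ to the ray of argument $2\varphi-\pi$, since $0$ lies on the complementary arc of the same circle. The complement of $\Lambda$ in the Riemann sphere is therefore sent onto the sector $2\varphi-\pi<\arg g<\pi$.

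It follows that $H=(e^{-i\varphi}g)^{\pi/(2\pi-2\varphi)}$ maps this complement conformally onto the right half-plane, with

$$H(\infty)=e^{-i\chi},\qquad H(0)=e^{i\chi},\qquad\chi=\frac{\pi\varphi}{2(\pi-\varphi)}.$$

Consequently,

$$W=i\,e^{-i\chi}\,\frac{H+e^{i\chi}}{H-e^{-i\chi}}$$

maps it conformally onto the exterior of the unit disc, with $W(\infty)=\infty$ and $W(0)=1/\sin\chi$.

Let $\Psi_3=W^{-1}$. It has a simple pole at infinity, extends continuously to the unit circle, and maps that circle onto $\partial\Lambda$. The conditions $W(\infty)=\infty$ and $W(0)>0$ determine the conformal map uniquely, and $\Lambda$ is symmetric about the real axis. Hence $\Psi_3$ has real coefficients.

Choose $(\Psi_{\mathcal A},\Psi_{\mathcal B})$ as follows. In each row, the sum $\Psi=\Psi_{\mathcal A}+\Psi_{\mathcal B}$ has $c_{-1}\neq0$ and vanishes at $1/r$.

| Model | $\Psi_{\mathcal A}$ | $\Psi_{\mathcal B}$ | $r$ |
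|---|---|---|---|
| (M1) | $\Psi_1$ | $\Psi_2$ | $(1-\gamma\rho)/(1+\gamma\rho)$ |
| (M2) | $\Psi_1$ | $0$ | $(1-\alpha\rho)/(1+\alpha\rho)$ |
| (M2) | $\Psi_3$ | $0$ | $\ell(\sqrt{\alpha\rho})$ |
| (M3) | $\rho$ | $\Psi_2$ | $1/(1+2\beta\rho)$ |

**The instances.** Given an orthonormal sequence $(f_j)_{j\in\mathbb N}$ in $\mathcal H$, let $U\xi=\sum_j\xi_jf_j$ and define

$$\mathcal Ax=UM_{\Psi_{\mathcal A}}U^*x+\rho(x-UU^*x)-f_0,\qquad\mathcal Bx=UM_{\Psi_{\mathcal B}}U^*x.$$

In (M3), move the constant $-f_0$ from $\mathcal A$ to $\mathcal B$. This is an instance of Problem 1, and its solution is $\widehat x=U\widehat\xi$ by (16). The freely accessible operator is $\mathcal B=0$ in (M2) and $\mathcal A=\rho\,\mathrm{Id}$ in (M3). The answers to free calls therefore do not depend on $(f_j)$.

**The resisting oracle.** We choose the vectors $f_j$ while the algorithm runs. We may assume that it makes exactly $n$ counted calls, at points $s_1,\dots,s_n$.

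On receiving $s_k$, choose a unit vector $f_{k-1}$ orthogonal to $f_0,\dots,f_{k-2}$ and to $s_1,\dots,s_k$. All later vectors $f_j$ will also be orthogonal to $s_k$. Thus $U^*s_k$ is supported in $\{0,\dots,k-2\}$, and its images under the Toeplitz operators are supported in $\{0,\dots,k-1\}$. The answer to the call is therefore determined by $f_0,\dots,f_{k-1}$.

Once the output $x$ is known, complete the orthonormal sequence with vectors $(f_j)_{j\ge n}$ orthogonal to $s_1,\dots,s_n$ and $x$. The resulting instance agrees with every answer given, and

$$\|x-\widehat x\|^2\ge\sum_{j\ge n}\widehat\xi_j^{\,2}=r^{2n}\|\widehat x\|^2.$$

This proves parts 1–3. An algorithm with budget $n$ in (M4) also has budget $n$ in (M2) and in (M3), which proves part 4. ∎
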